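# Relative Error Thresholds for Cyclic Proximal Point Algorithms in Hadamard and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large a fixed relative error the inexact cyclic proximal point algorithm can absorb. We consider $m\ge2$ convex functions and a constant proximal parameter. We assume that the last function has minimizers, that these minimize all the other functions, and that its subdifferential is globally metrically subregular. In Hadamard spaces, the error threshold that guarantees convergence for every subregularity modulus is exactly $1/3$ for $m=2$ and $0$ for $m\ge3$. The value $0$ already occurs on the manifold of $4\times4$ positive definite matrices. For $m\geq 3$ and a given normalized modulus $K\ge1$, the threshold has order $1/K+1/\sqrt{mK}$. In Hilbert spaces, by contrast, the modulus-free threshold lies between $1/(m+1)$ and $\pi^2/(4m)$, and we compute it exactly for all sufficiently large $m$. We also construct generalized Fermat–Torricelli problems with a sharp minimum for which arbitrarily small relative errors prevent convergence.

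**Keywords:** Hadamard space, cyclic proximal point algorithm, relative error, metric subregularity, generalized Fermat–Torricelli problem.

**Mathematics Subject Classification 2020:** 47H09, 53C23, 65K10, 90C25

## 1 Introduction

Inexact evaluation of resolvents has been part of the theory of the proximal point algorithm since the work of Rockafellar [15]. One of his criteria bounds the error by a multiple $\delta_n$ of the step length, with $\sum_n\delta_n<+\infty$. For general monotone operators a constant multiple can cause divergence, which led Solodov and Svaiter [17] to add a corrective projection. Relative errors in a single resolvent on Hadamard manifolds are treated in [18] and, more recently, in [9, 13].

For a sum of convex functions on a Hadamard space $(X,d)$, one can apply the resolvents of the summands in turn [2]. Kundu, Paul and Choudhury [11] study the inexact form of this splitting method. With a constant proximal parameter $r>0$, it reads
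$$
y_n=Tx_n,\qquad T:=J_r^{f_m}\circ\cdots\circ J_r^{f_1},\qquad d(x_{n+1},y_n)\le\delta_n\,d(x_{n+1},x_n).\tag{1.1}
$$
Their linear convergence theorem [11, Theorem 6.3] assumes metric subregularity of $\partial f_m$ and $\delta_n\to0$. We ask whether the second assumption can be replaced by $\delta_n\le\delta$, with $\delta>0$ chosen without knowing the subregularity modulus.

We work with *$K$-regular* families (Definition 2.1). For these, $f_m$ has minimizers, they minimize every $f_j$, and $\partial f_m$ is globally metrically subregular with modulus $Kr$, where $K\ge1$. Let $\delta^*_{\rm Had}(m,K)$ be the supremum of those $\delta$ for which $\delta_n\le\delta$ forces convergence, for every such family in every Hadamard space. Put $\delta^*_{\rm Had}(m):=\inf_K\delta^*_{\rm Had}(m,K)$, and define $\delta^*_{\rm Hil}$ in the same way for Hilbert spaces. The contraction factor in [11, Lemma 6.2] gives a lower bound of order $1/(\sqrt m K^2)$.

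Three earlier results are close to this question. Banert [4] analysed two resolvents in a Hadamard space under summable errors. Lytchak and Petrunin [14] found three disjoint segments in a product of two tripods whose cyclic projections are not asymptotically regular. For linear subspaces of a Hilbert space, products of projections are Ritt operators [3, 8], and so satisfy discrete maximal regularity estimates [5]. That argument uses the resolvent of a linear operator and does not apply to general convex functions.

We prove the following.

1. **Two functions** (Theorem 4.3). We have $\delta^*_{\rm Had}(2)=1/3$. The lower bound follows from an inequality of Banert. The new part is a space showing that its constant is optimal.

2. **Three or more functions** (Theorem 5.3). For all $m\ge3$ and $K\ge1$,
$$
\frac1{40}\Big(\frac1K+\frac1{\sqrt{mK}}\Big)\le\delta^*_{\rm Had}(m,K)\le12\Big(\frac1K+\frac1{\sqrt{mK}}\Big).
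$$
In particular, $\delta^*_{\rm Had}(m)=0$. All the examples can be placed in the single manifold $\mathbb R\times\mathbb H^2\times\mathbb H^2$. They adapt the orientation reversal of [14] to problems with a unique common minimizer.

3. **Hilbert spaces** (Theorem 6.6). For all $m\ge2$,
$$
\frac1{m+1}\le\delta^*_{\rm Hil}(m)\le\theta_m:=\frac12\min_{\beta\in\mathbb R}\big|1+e^{im\beta}\cos^m\beta\big|.\tag{1.2}
$$
For all sufficiently large $m$ we have $\delta^*_{\rm Hil}(m)=\theta_m=\pi^2/(4m)+O(m^{-2})$. Moreover, $\delta^*_{\rm Hil}(m)>\delta^*_{\rm Had}(m)$ for every $m\ge2$.

Every lower bound comes with linear convergence, and every upper bound comes from an orbit of period two.

Section 2 collects the tools, and Section 3 derives linear convergence from a square-sum estimate. Sections 4 and 5 treat Hadamard spaces, and Section 6 treats Hilbert spaces. Section 7 gives the application to the generalized Fermat–Torricelli problem.

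## 2 Preliminaries

### 2.1 Hadamard Spaces

A Hadamard space is a complete CAT(0) space. Any four of its points satisfy
$$
d^2(a,c)+d^2(b,e)\le d^2(a,b)+d^2(b,c)+d^2(c,e)+d^2(e,a).\tag{2.1}
$$
For a nonempty closed convex set $Q$, the metric projection $P_Q$ is single-valued and nonexpansive, and $d(\cdot,Q)$ is convex [1]. We write $\iota_Q$ for the indicator function of $Q$.

We use two standard constructions.

- Gluing two Hadamard spaces along isometric closed convex subsets gives a Hadamard space in which both embed isometrically [6, Theorem II.11.1].
- Let $(Y,\rho)$ be a compact CAT(0) space of diameter less than $\pi$. Its Euclidean cone, with metric
$$
d^2\big((t,w),(t',w')\big)=t^2+t'^2-2tt'\cos\rho(w,w'),\qquad t,t'\ge0,\tag{2.2}
$$
is a Hadamard space [6, Theorem II.3.14].

### 2.2 Resolvents and Subdifferentials

Let $\Gamma_0$ be the class of proper, convex, lower semicontinuous functions on $X$. For $f\in\Gamma_0$ and $t>0$, the point $J_t^fx$ is the minimizer of $f+\frac1{2t}d^2(\cdot,x)$. The map $J_t^f$ is nonexpansive, and $y=J_t^fx$ satisfies [1, 4]
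$$
2tf(y)+d^2(y,x)+d^2(y,w)\le2tf(w)+d^2(x,w)\qquad(w\in X).\tag{2.3}
$$

As in [11], $\partial f$ is the tangent-cone subdifferential of [7]. We need only two of its properties:

- if $v\in\partial f(x)$, then $f(w)\ge f(x)-\|v\|\,d(x,w)$ for all $w$;
- the set $\partial f(J_t^fx)$ contains an element of norm $d(x,J_t^fx)/t$.

The operator $\partial f$ is *globally metrically subregular with modulus $k$* if $d(x,\operatorname{argmin}f)\le k\|v\|$ whenever $v\in\partial f(x)$.

### 2.3 Regular Families

Replacing $f_j$ by $rf_j$, we take $r=1$ in Sections 2–6 and write $J^f=J_1^f$.

**Definition 2.1.** Let $K\ge1$. A family $f_1,\dots,f_m\in\Gamma_0$ is *$K$-regular* if

- $C:=\operatorname{argmin}f_m$ is nonempty and contained in $\operatorname{argmin}f_j$ for every $j$, and
- $\partial f_m$ is globally metrically subregular with modulus $K$.

A sequence $\{x_n\}$ is a *$\delta$-orbit* if $d(x_{n+1},Tx_n)\le\delta\,d(x_{n+1},x_n)$ for all $n$.

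For a $K$-regular family we have $C=\operatorname{argmin}\sum_jf_j$. Hence the hypotheses on the functions in [11, Theorem 6.3] hold with $U=X$.

**Remark 1.** The proof of [11, Lemma 6.2] uses the fact that the minimizers of the sum minimize each summand, although this is not among its stated hypotheses. Some such assumption is necessary. On $\mathbb R$, take $f_1=(x+1)^2/2$ and $f_2=(x-1)^2/2$. Then $Tx=(x+1)/4$. The exact orbit of $0$ meets the stated hypotheses with $U=(0,1/2)$. It converges to $1/3$, whereas the sum is minimized at $0$.

Our examples in Sections 4–6 have the following form.

**Lemma 2.2.** *Let $Q_1,\dots,Q_m$ be closed convex sets containing a point $o$. Then the family*
$$
f_j=\iota_{Q_j}\quad(j<m),\qquad f_m=\iota_{Q_m}+\tfrac1{2K}d^2(\cdot,o)\tag{2.4}
$$
*is $K$-regular, with $C=\{o\}$.*

*Proof.* Only subregularity needs checking. Let $v\in\partial f_m(x)$ with $x\ne o$. In the inequality $f_m(w)\ge f_m(x)-\|v\|d(x,w)$, let $w$ tend to $x$ along $[x,o]\subseteq Q_m$. This gives $\|v\|\ge d(x,o)/K$. $\square$

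**Lemma 2.3.** *For a $K$-regular family and every $x\in X$, we have $d(x,Tx)\le2d(x,C)$ and*
$$
d^2(Tx,C)\le\Big(1-\frac1{3K}\Big)d^2(x,C)-\frac2{3m}d^2(x,Tx).\tag{2.5}
$$
*Consequently, $\operatorname{Fix}T=C$ and $d(x,C)\le6K\,d(x,Tx)$.*

*Proof.* Put $y=Tx$ and $y'=J_K^{f_m}y$. Subregularity gives $d(y',C)\le d(y,y')$, so $d(y,C)\le2d(y,y')$. By (2.3),
$$
f_m(y)-\min f_m\ge f_m(y)-f_m(y')\ge\frac{d^2(y,y')}K\ge\frac{d^2(y,C)}{4K}.
$$
Let $p=P_Cx$, $u^0=x$ and $u^j=J^{f_j}u^{j-1}$. Adding the inequalities (2.3) for these $m$ steps, with $w=p$, gives
$$
d^2(y,p)+\frac{d^2(y,C)}{2K}+\sum_{j=1}^md^2(u^j,u^{j-1})\le d^2(x,C).
$$
Thus $d(x,y)\le d(x,p)+d(p,y)\le2d(x,C)$. The sum on the left is at least $d^2(x,y)/m$. Since $\frac23\le(1+\frac1{2K})^{-1}\le1-\frac1{3K}$, we obtain (2.5). In particular $d(Tx,C)\le(1-\frac1{6K})d(x,C)$, and the triangle inequality gives the last assertion. $\square$

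## 3 Square-Sum Estimates and Linear Convergence

The contraction in (2.5) disappears as $K\to+\infty$. To obtain error bounds independent of $K$, we compare errors with steps along a whole trajectory.

**Definition 3.1.** The map $T$ satisfies the *square-sum estimate with constant $\theta>0$* if
$$
\theta^2\sum_{n=0}^{N-1}d^2(x_{n+1},x_n)\le d^2(x_0,p)+\sum_{n=0}^{N-1}d^2(x_{n+1},Tx_n)\tag{3.1}
$$
for all $p\in\operatorname{Fix}T$, all $N\ge1$ and all $x_0,\dots,x_N\in X$.

**Lemma 3.2.** *Suppose that $F:=\operatorname{Fix}T\neq\emptyset$ and that (3.1) holds. Let $\{x_n\}$ be a $\delta$-orbit with $\delta<\theta$. If $d(x_n,F)\le\kappa\,d(x_n,Tx_n)$ for some $\kappa$ and all $n$, then $\{x_n\}$ converges linearly to a point of $F$. In particular, this conclusion holds for every $K$-regular family satisfying (3.1).*

*Proof.* Apply (3.1) to the orbit starting from $x_n$, and take the infimum over $p$. This gives
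$$
S_n:=\sum_{l\ge n}d^2(x_{l+1},x_l)\le\frac{d^2(x_n,F)}{\theta^2-\delta^2}.
$$
Also $d(x_n,F)\le\kappa(1+\delta)d(x_n,x_{n+1})$. Hence $S_n\le A(S_n-S_{n+1})$ for a constant $A>1$, that is, $S_{n+1}\le(1-1/A)S_n$. The steps and the distances $d(x_n,F)$ therefore decay geometrically. As $F$ is closed, the first assertion follows. The second follows from Lemma 2.3. $\square$

## 4 Two Functions and the Threshold 1/3

The next estimate, including its constant, is essentially contained in the proof of [4, Theorem 1(a)]. We give the argument in the form we need.

**Lemma 4.1.** *For any $f_1,f_2\in\Gamma_0$ on a Hadamard space, $T=J^{f_2}\circ J^{f_1}$ satisfies (3.1) with $\theta=1/3$.*

*Proof.* Put $\Psi(u,y)=2f_1(u)+2f_2(y)+d^2(u,y)$. Let $u=J^{f_1}x$ and $y=J^{f_2}u$. Add the two instances of (2.3) with test points $u'$ and $y'$, and apply (2.1) to $x,u,u',y'$. The result is
$$
\Psi(u,y)+d^2(y,y')\le\Psi(u',y')+d^2(x,y').\tag{4.1}
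$$
Taking $x=p\in\operatorname{Fix}T$ shows that $(u_{-1},y_{-1}):=(J^{f_1}p,p)$ minimizes $\Psi$.

For $n\ge0$ put $u_n=J^{f_1}x_n$ and $y_n=Tx_n$, and for $n\ge-1$ put $E_n=d(x_{n+1},y_n)$. Summing (4.1) with $x=x_n$ and $(u',y')=(u_{n-1},y_{n-1})$ gives
$$
\sum_{n=0}^{N-1}d^2(y_n,y_{n-1})\le\sum_{n=0}^{N-1}E_{n-1}^2.
$$
Since $d^2(x_n,x_{n+1})\le3\big(E_{n-1}^2+d^2(y_{n-1},y_n)+E_n^2\big)$, we get
$$
\sum_{n=0}^{N-1}d^2(x_n,x_{n+1})\le9\sum_{n=-1}^{N-1}E_n^2.\qquad\square
$$

**Lemma 4.2.** *For every $\delta>1/3$ there are a Hadamard space, a number $K\geq 1$, and a $K$-regular pair of functions with a nonconstant $\delta$-orbit of period two.*

*Proof.* Let $h>6$, and let $R=[0,1]\times[0,h]$ have vertices
$$
y=(0,0),\quad y'=(1,0),\quad u=(0,h),\quad u'=(1,h).
$$
Glue a second copy of the solid triangle $uyy'$ to $R$ along the diagonal $[u,y']$, and denote its copy of $y$ by $x$. Likewise, glue a second copy of $u'y'y$ along $[u',y]$, and denote its copy of $y'$ by $x'$. The resulting space $(Y,d_Y)$ is compact and CAT(0). Folding the two triangles onto their originals defines a nonexpansive map $Y\to R$.

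Put $A=[u,u']$ and $B=[y,y']$. For $w\in A$, folding gives $d_Y(x,w)\ge|y-w|\ge h=d_Y(x,u)$. Therefore
$$
P_Ax=u,\qquad P_Bu=y,\qquad d_Y(y,x')=1.
$$
By symmetry, $P_Ax'=u'$, $P_Bu'=y'$ and $d_Y(y',x)=1$.

The path $x,y',y,x'$ has length $3$. By the definition of the glued metric,
$$
d_Y(x,x')=|y-p|+|p-p'|+|p'-y'|
$$
for some $p\in[u,y']$ and $p'\in[u',y]$. Both points thus have second coordinate at most $3$. Hence the first coordinate of $p$ is at least $1-3/h$, and that of $p'$ is at most $3/h$. It follows that $d_Y(x,x')\ge3-12/h$. Fix $h$ so large that $1/d_Y(x,x')<\delta$.

For small $\vartheta>0$, let $X$ be the Euclidean cone over $(Y,\vartheta d_Y)$, with apex $o$. The cones $Q_1$ and $Q_2$ over $A$ and $B$ are isometric to convex planar sectors, so they are closed and convex. Take the family (2.4) with $K=\vartheta^{-2}$. By (2.2),
$$
J^{f_1}(t,w)=\big(t\cos(\vartheta d_Y(w,A)),P_Aw\big),\qquad
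J^{f_2}(t,w)=\Big(\frac{Kt}{K+1}\cos(\vartheta d_Y(w,B)),P_Bw\Big).
$$
So $T(1,x)=(q,y)$, where $q=\frac K{K+1}\cos^2(\vartheta h)=1-O(\vartheta^2)$. Using (2.2) again,
$$
\lim_{\vartheta\to0}\frac{d\big(T(1,x),(1,x')\big)}{d\big((1,x),(1,x')\big)}=\frac1{d_Y(x,x')}<\delta.
$$
The same holds with $x$ and $x'$ interchanged. For small $\vartheta$, the sequence alternating between $(1,x)$ and $(1,x')$ is therefore a $\delta$-orbit. $\square$

**Theorem 4.3.** *We have $\delta^*_{\rm Had}(2)=1/3$. For $\delta<1/3$ and any $K$, every $\delta$-orbit of a $K$-regular pair converges linearly to a point of $C$.*

*Proof.* Combine Lemmas 3.2, 4.1 and 4.2. $\square$

## 5 Ideal Triangles and Three or More Functions

Throughout this section, $\omega:=\frac1K+\frac1{\sqrt{mK}}$.

**Lemma 5.1.** *For a $K$-regular family on a Hadamard space and $\delta\le\omega/40$, every $\delta$-orbit satisfies*
$$
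d(x_{n+1},C)\le\Big(1-\frac1{18K}\Big)d(x_n,C)
$$
*and converges linearly to a point of $C$.*

*Proof.* Since $\delta\le1/20$, the number $\sigma:=\delta/(1-\delta)$ is at most $\omega/36$. The triangle inequality gives $d(x_{n+1},Tx_n)\le\sigma d(x_n,Tx_n)$. If $x_n\in C$, then $x_{n+1}=x_n$. Otherwise put $t=d(x_n,Tx_n)/d(x_n,C)\in[0,2]$. By (2.5) and $\sqrt{1-a}\le1-a/2$,
$$
\frac{d(x_{n+1},C)}{d(x_n,C)}\le1-\frac1{6K}-\frac{t^2}{3m}+\sigma t.
$$
Now
$$
\frac1{18K}\ge\frac t{36K},\qquad \frac1{18K}+\frac{t^2}{3m}\ge\frac{2t}{\sqrt{54mK}}\ge\frac t{36\sqrt{mK}}.
$$
Hence the ratio is at most $1-1/(18K)$. Convergence follows because $d(x_{n+1},x_n)\le2(1+\sigma)d(x_n,C)$. $\square$

We say that a Hadamard space $Z$ *contains an ideal triangle* if there are unit-speed geodesic lines $\ell_1,\ell_2,\ell_3:\mathbb R\to Z$ such that, with indices modulo $3$,
$$
\sup_{a\ge0}d\big(\ell_\nu(-a),\ell_{\nu+1}(a)\big)<+\infty\qquad(\nu=1,2,3).
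$$
The hyperbolic plane $\mathbb H^2$, with any constant negative curvature, is an example. So is the tripod formed by three rays with a common origin, where all three suprema can be taken to be $0$.

**Lemma 5.2.** *Let $X$ be a Hadamard space containing an isometric copy of $\mathbb R\times Z\times Z$, where $Z$ contains an ideal triangle. For all $m\ge3$ and $K\ge1$, some $K$-regular family of $m$ functions on $X$ has a nonconstant $12\omega$-orbit of period two.*

*Proof.* Define isometric embeddings $\Phi_\nu:\mathbb C\times\mathbb R\to X$ by
$$
\Phi_\nu(\xi+i\eta,t)=\Big(\xi,\ \ell_\nu\Big(\frac{\eta+t}{\sqrt2}\Big),\ \ell_\nu\Big(\frac{\eta-t}{\sqrt2}\Big)\Big).
$$
By assumption, there is $b\ge0$ such that
$$
d\big(\Phi_\nu(\bar\zeta,t),\Phi_{\nu+1}(\zeta,-t)\big)\le b\qquad\text{whenever }\operatorname{Im}\zeta\ge|t|.\tag{5.1}
$$
Each passage from one flat to the next changes the sign of $t$. As in [14], three passages therefore reverse it.

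*The family.* Put
$$
l=\lfloor m/3\rfloor\ge\frac m5,\qquad\vartheta=\frac14\min\Big\{1,\sqrt{\frac mK}\Big\},\qquad\gamma=\cos^l\frac{2\vartheta}l,\qquad\lambda=\frac K{K+1}.
$$
Then
$$
\gamma^3\ge1-\frac{6\vartheta^2}l\ge\frac58,\qquad\gamma^3\sin\vartheta\ge\frac\vartheta2.\tag{5.2}
$$
For $\nu=1,2,3$ and $j=1,\dots,l$, consider the flat planes
$$
\Pi_{\nu,j}=\Phi_\nu\big(\mathbb Re^{i\vartheta(1-2j/l)}\times\mathbb R\big).
$$
Let $Q_{\nu,j}$ be the closed $b$-neighbourhood of $\Pi_{\nu,j}$, except that $Q_{3,l}:=\Pi_{3,l}$. These sets are closed and convex. By (5.1) with $\zeta=t=0$, they all contain $o:=\Phi_3(0,0)$. List first $m-3l$ copies of $X$ and then the sets $Q_{\nu,j}$ in lexicographic order. Take the corresponding family (2.4).

For every $w\in X$,
$$
d\big(P_{Q_{\nu,j}}w,P_{\Pi_{\nu,j}}w\big)\le b.\tag{5.3}
$$
Indeed, the projection of $w$ onto the $b$-neighbourhood of $\Pi$ is the point of $[P_\Pi w,w]$ at distance $\min\{b,d(w,\Pi)\}$ from $P_\Pi w$.

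*The orbit.* For $\Lambda>0$, put $t_\pm=\pm\Lambda\vartheta/2$ and $x_\pm=\Phi_1(\Lambda e^{i\vartheta},t_\pm)$. Projections within one flat are Euclidean. So the successive projections onto $\Pi_{\nu,1},\dots,\Pi_{\nu,l}$ send
$$
\Phi_\nu(\rho e^{i\vartheta},t)\quad\text{to}\quad\Phi_\nu(\gamma\rho e^{-i\vartheta},t).
$$
On the third flat, $J^{f_m}$ is the projection onto $\Pi_{3,l}$ followed by multiplication of both coordinates by $\lambda$.

Start at $x_\pm$, carry out these three stages, and after each stage pass to the next flat by (5.1). The condition in (5.1) holds each time by (5.2). The final point is $\Phi_1(\lambda\gamma^3\Lambda e^{i\vartheta},-\lambda t_\pm)$. By (5.1), (5.3) and nonexpansiveness of the resolvents, it lies within $(m+3)b$ of $Tx_\pm$. Consequently,
$$
\begin{aligned}
d(Tx_\pm,x_\mp)&\le\Lambda\Big(1-\lambda\gamma^3+(1-\lambda)\frac\vartheta2\Big)+(m+3)b\\
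&\le\Lambda\Big(\frac9{8K}+\frac{30\vartheta^2}m\Big)+(m+3)b.
\end{aligned}
$$
On the other hand, $d(x_+,x_-)=\Lambda\vartheta$, and
$$
\frac9{8K\vartheta}+\frac{30\vartheta}m<\frac92\omega+\frac{15}2\omega=12\omega.
$$
For large $\Lambda$, the sequence alternating between $x_+$ and $x_-$ is a $12\omega$-orbit. $\square$

**Theorem 5.3.** *For $m\ge3$ and $K\ge1$, we have $\omega/40\le\delta^*_{\rm Had}(m,K)\le12\omega$. Hence $\delta^*_{\rm Had}(m)=0$. These assertions remain true if the space is fixed to be any one of the following:*

- *$\mathbb R\times Y\times Y$, where $Y$ is the tripod of three rays;*
- *$\mathbb R\times\mathbb H^2\times\mathbb H^2$;*
- *the real positive definite $4\times4$ matrices with the affine-invariant metric.*

*Proof.* Apply Lemmas 5.1 and 5.2. In the last space, the matrices with two diagonal $2\times2$ blocks form a complete totally geodesic submanifold isometric to $(\mathbb R\times\mathbb H^2)^2$. $\square$

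## 6 Multipliers and the Threshold in Hilbert Spaces

In this section $X$ is a real Hilbert space. Until Theorem 6.6, the functions $f_1,\dots,f_m\in\Gamma_0$ are arbitrary. We prove (3.1) by the multiplier method of Zames and Falb [20] and Willems and Brockett [19]. Lessard, Recht and Packard [12] applied this method to gradient algorithms with relative noise. Our task is to find suitable multipliers for a cycle of resolvents.

### 6.1 Reduction to a Quadratic Inequality

For $\psi\in[-\pi,\pi]$, write
$$
z=-e^{-i\psi},\qquad s=\cos(\psi/2),
$$
so that $|1-z|=2s$. Call a function $M(\psi)$ *admissible* if $M=\sum_{\nu\in\mathbb Z\setminus\{0\}}c_\nu(1-z^\nu)$ with summable coefficients $c_\nu\ge0$.

Suppose that $M\in C^2[-\pi,\pi]$ and $M(\pm\pi)=0$. Put
$$
a_\nu(M)=\frac{(-1)^\nu}{2\pi}\int_{-\pi}^{\pi}M(\psi)e^{i\nu\psi}\,d\psi.
$$
Two integrations by parts give
$$
|a_\nu(M)|\le\frac{\|M'\|_\infty+\|M''\|_\infty}{\nu^2}\qquad(\nu\ne0).\tag{6.1}
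$$
Thus $M=\sum_\nu a_\nu(M)z^\nu$, and $\sum_\nu a_\nu(M)=M(\pi)=0$. So $M$ is admissible if $a_\nu(M)$ is real and nonpositive for all $\nu\ne0$. Direct integration gives
$$
a_\nu\big(se^{i\xi\psi}\big)=-\frac{\cos\pi\xi}{2\pi\big((\nu+\xi)^2-\frac14\big)}\qquad(|\xi|<\tfrac12),\tag{6.2}
$$
so these functions are admissible.

We work in the complexification $X_{\mathbb C}$, with inner product linear in the first variable.

**Lemma 6.1.** *Suppose there are admissible $M_1,\dots,M_m$ such that*
$$
\|zU_0-U_m\|^2-4\theta^2s^2\|U_0\|^2+2\sum_{j=1}^m\operatorname{Re}\big(M_j(\psi)\langle U_j,U_j-U_{j-1}\rangle\big)\ge0\tag{6.3}
$$
*for $0<|\psi|<\pi$ and all $U_0,\dots,U_m\in X_{\mathbb C}$. Then $T$ satisfies (3.1) with constant $\theta$.*

*Proof.* By continuity, (6.3) holds for all $\psi\in[-\pi,\pi]$.

First let $\{x_n\}$ have period $P$. Put $u^0_n=x_n$ and $u^j_n=J^{f_j}u^{j-1}_n$. Since $u_n^{j-1}-u_n^j\in\partial f_j(u_n^j)$, for every integer $\nu$ we have
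$$
\langle u^j_n-u^j_{n+\nu},u^j_n-u^{j-1}_n\rangle\le f_j(u^j_{n+\nu})-f_j(u^j_n).
$$
The right side sums to zero over a period. Write $u_n^j=\sum_{z^P=1}U_j(z)z^n$. Parseval's identity gives
$$
\sum_{z^P=1}\operatorname{Re}\big((1-z^\nu)\langle U_j(z),U_j(z)-U_{j-1}(z)\rangle\big)\le0.
$$
By admissibility, this remains true with $M_j$ in place of $1-z^\nu$. Summing (6.3) over the $P$-th roots of unity now yields
$$
\theta^2\sum_{n=0}^{P-1}\|x_{n+1}-x_n\|^2\le\sum_{n=0}^{P-1}\|x_{n+1}-Tx_n\|^2.\tag{6.4}
$$

Next let $x_0,\dots,x_N$ and $p\in\operatorname{Fix}T$ be given. Firm nonexpansiveness of the resolvents and the Cauchy–Schwarz inequality give
$$
\|Tx-p\|^2+\tfrac1m\|x-Tx\|^2\le\|x-p\|^2\qquad(x\in X).
$$
Put $w=T^kx_N$, $\eta=\|w-Tw\|$ and $R=\|x_N-p\|$. Then $\|w-p\|\le R$, and $\eta\to0$ as $k\to+\infty$.

For $t\in[0,1]$ and $w_t=(1-t)w+tp$, we have $\|Tw_t-w\|\le t\|w-p\|+\eta$ and $\|Tw_t-p\|\le(1-t)\|w-p\|$. Therefore
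$$
\begin{aligned}
\|Tw_t-w_t\|^2&=(1-t)\|Tw_t-w\|^2+t\|Tw_t-p\|^2-t(1-t)\|w-p\|^2\\
&\le2R\eta+\eta^2.
\end{aligned}
$$
Apply (6.4) to the closed loop
$$
p,\ x_0,\dots,x_N,\ Tx_N,\dots,T^kx_N,\ w_{1/l},\ w_{2/l},\dots,w_1=p.
$$
We obtain (3.1) with an extra term at most $l\big(R/l+\sqrt{2R\eta+\eta^2}\big)^2$ on the right. Let $k\to+\infty$ and then $l\to+\infty$. $\square$

We also need a discrete Wirtinger inequality with boundary terms; compare [10].

**Lemma 6.2.** *Let $0<\beta<\pi/m$ and $\sigma_j=\sin j\beta/\sin\beta$. For $v_0,\dots,v_m\in X_{\mathbb C}$ and $1\le j\le m$, put*
$$
B_j=\frac{\sigma_{j+1}\|v_j\|^2-\sigma_{j-1}\|v_0\|^2-2\operatorname{Re}\langle v_0,v_j\rangle}{\sigma_j}.
$$
*Then $2\sum_{j=1}^m\big(\cos\beta\,\|v_j\|^2-\operatorname{Re}\langle v_j,v_{j-1}\rangle\big)\ge B_m$.*

*Proof.* The term with $j=1$ on the left equals $B_1$. We have
$$
\sigma_{j+1}+\sigma_{j-1}=2\sigma_j\cos\beta,\qquad\sigma_j^2-\sigma_{j-1}\sigma_{j+1}=1.\tag{6.5}
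$$
For $1\le j<m$, these identities give
$$
B_j+2\cos\beta\,\|v_{j+1}\|^2-2\operatorname{Re}\langle v_{j+1},v_j\rangle-B_{j+1}=\frac{\|\sigma_{j+1}v_j-v_0-\sigma_jv_{j+1}\|^2}{\sigma_j\sigma_{j+1}}\ge0.
$$
Now sum over $j$. $\square$

### 6.2 Explicit Bounds for Every Cycle Length

**Lemma 6.3.** *For $m\ge3$, estimate (3.1) holds with $\theta=1/(m+1)$.*

*Proof.* Put $\varrho=2s/(m+1)$, and take $M_j=\varrho e^{i\psi/m}$ for every $j$. This function is admissible by (6.2).

Fix $0<|\psi|<\pi$, and put $\beta=|\psi|/m$, $v_j=e^{ij\psi/m}U_j$ and $w=v_0+v_m$. By Lemma 6.2, the left side of (6.3) is at least
$$
\|w\|^2-\varrho^2\|v_0\|^2+\varrho B_m.\tag{6.6}
$$
Define the positive numbers
$$
g=\frac{\sigma_{m+1}+1}{\sigma_m}=\frac{\sin((m+2)\beta/2)}{\sin(m\beta/2)},\qquad
h=\frac{\sigma_{m+1}-\sigma_{m-1}+2}{\sigma_m}=\frac{2s\sin\beta}{\sin(m\beta/2)}.
$$
By (6.5), $g^2-1=h\sigma_{m+1}/\sigma_m$. Substituting $v_m=w-v_0$ therefore gives $hB_m=\|hv_0-gw\|^2-\|w\|^2$. With $t=\varrho/h$, expression (6.6) becomes
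$$
(1-t)\|w\|^2+t\|hv_0-gw\|^2-\varrho^2\|v_0\|^2.\tag{6.7}
$$
Concavity of the sine on $[0,\pi]$ gives
$$
t(1+g)=\frac{\sin(m\beta/2)+\sin((m+2)\beta/2)}{(m+1)\sin\beta}\le1.
$$
Hence $\varrho\|v_0\|=t\|hv_0\|\le t\|hv_0-gw\|+(1-t)\|w\|$. By convexity of the square, (6.7) is nonnegative, and Lemma 6.1 applies. $\square$

**Lemma 6.4.** *For $m=2$, estimate (3.1) holds with $\theta=1/\sqrt8$.*

*Proof.* Take the admissible functions $M_1=\frac13(1-\bar z)+\frac13(1-\bar z^2)$ and $M_2=1-\bar z$. Put $q=|1-z|^2\in(0,4)$. The Hermitian $3\times3$ matrix of the form (6.3) has diagonal entries
$$
1-\theta^2q,\qquad \frac{q(5-q)}3,\qquad1+q.
$$
Moreover,
$$
|M_1|^2=\frac{q(9-2q)}9,\qquad|M_2|^2=q,\qquad-2\operatorname{Re}(zM_1M_2)=\frac{q(6-q)}3.
$$
The trailing principal minors are thus
$$
1+q,\qquad\frac{q(2+4q-q^2)}3,\qquad\frac{q^2}9\big(5-q-3\theta^2(2+4q-q^2)\big).
$$
For $\theta^2=1/8$, the last one equals $q^2(3q^2-20q+34)/72$. All three are positive, so the matrix is positive definite and Lemma 6.1 applies. $\square$

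### 6.3 The Exact Threshold for Long Cycles

The function $\alpha\mapsto\sin((m+1)\alpha)+\sin\alpha\cos^m\alpha$ is positive at $\pi/(m+1)$ and negative at $\pi/m$. Fix a zero $\alpha$ between these points, and put
$$
c=\cos\alpha,\qquad D=\frac{\sin m\alpha}{\sin\alpha},\qquad\varepsilon=\pi-m\alpha.
$$
The identity $\sin((m+1)\alpha)e^{im\alpha}-\sin\alpha=\sin(m\alpha)e^{i(m+1)\alpha}$ gives
$$
D=|1+c^me^{im\alpha}|=|1-c^me^{-i\varepsilon}|.\tag{6.8}
$$
We have $0<\varepsilon<\alpha$ and $\sin\alpha-\sin(\alpha-\varepsilon)=(1-c^m)\sin\alpha$. The mean value theorem then gives $\varepsilon\le(1-c^m)\tan\alpha$. Since $1-c^m=\pi^2/(2m)+O(m^{-2})$, it follows that
$$
\varepsilon=O(m^{-2}),\qquad D=\frac{\pi^2}{2m}+O(m^{-2}).\tag{6.9}
$$

**Lemma 6.5.** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, estimate (3.1) holds with $\theta=D/2$.*

*Proof. Step 1: a weighted inequality.* Apply Lemma 6.2 with $\beta=\alpha$ and $v_j=c^{-j}w_j$. Here $\sigma_m=D$ and $\sigma_{m+1}=-c^m$, so $\sigma_{m-1}=(1-D^2)c^{-m}$ by (6.5). After multiplication by $Dc^m$, we obtain
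$$
2\sum_{j=1}^m\mu_j\operatorname{Re}\langle w_j,w_j-w_{j-1}\rangle\ge D^2\|w_0\|^2-\|w_0+w_m\|^2,\qquad\mu_j:=Dc^{m+1-2j}.\tag{6.10}
$$

*Step 2: the multipliers.* Define
$$
\phi(\psi)=\frac1m\Big(\psi-\varepsilon\frac{\psi^3}{\pi^3}\Big),\qquad H_j=e^{i\phi}(\cos\phi)^{2j-1-m},\qquad M_j=\mu_jsH_j.
$$
For large $m$, the functions $H_j$ are holomorphic near the disc $|\psi|\le4$. On this disc $\phi=O(1/m)$, and $|2j-1-m|\le m$. So $H_j\to1$ as $m\to+\infty$, uniformly in $\psi$ and $j$. By Cauchy's estimates, $s(H_j-1)\to0$ in $C^2[-\pi,\pi]$, uniformly in $j$.

The coefficients $a_\nu(sH_j)$ are real, because $H_j(-\psi)=\overline{H_j(\psi)}$ for real $\psi$. By (6.1), and (6.2) with $\xi=0$,
$$
a_\nu(sH_j)\le\Big(-\frac1{2\pi}+o(1)\Big)\frac1{\nu^2},
$$
uniformly in $j$ and $\nu\ne0$. Thus all $M_j$ are admissible for large $m$.

*Step 3: reduction to a scalar inequality.* Fix $0<|\psi|<\pi$. Put $L=(\cos\phi)^{-m}$ and $\zeta=-Le^{-im\phi}$, and note that $L>s$. Substitute $w_j=(e^{i\phi}\cos\phi)^jU_j$ in (6.10) and multiply by $sL$. This gives
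$$
2\sum_{j=1}^m\operatorname{Re}\big(M_j\langle U_j,U_j-U_{j-1}\rangle\big)\ge D^2sL\|U_0\|^2-\frac sL\|U_m-\zeta U_0\|^2.
$$
So for $\theta=D/2$ the left side of (6.3) is at least
$$
\|U_m-zU_0\|^2-\frac sL\|U_m-\zeta U_0\|^2+D^2s(L-s)\|U_0\|^2.
$$
For $0<t<1$ we have $\|a\|^2-t\|a+b\|^2\ge-\frac t{1-t}\|b\|^2$. Taking $t=s/L$, we see that (6.3) follows from
$$
|z-\zeta|\le D(L-s).\tag{6.11}
$$

*Step 4: proof of (6.11).* Inequality (6.11) says that $G_m(\psi)\ge0$, where
$$
G_m(\psi)=m^2\Big[D^2(L-s)^2-(L-1)^2-4L\sin^2\frac{\varepsilon\psi^3}{2\pi^3}\Big].
$$
This function is even, is holomorphic near $|\psi|\le4$, and vanishes to order at least four at $0$. It also vanishes at $\pm\pi$. Indeed, at $\psi=\pi$ we have $z=1$, $s=0$ and $\phi=\alpha$, so (6.8) gives equality in (6.11).

On the disc, $m(L-1)\to\psi^2/2$ uniformly. By (6.9), $G_m$ therefore converges uniformly to
$$
G(\psi)=\frac{\psi^4}4\big(\chi(\psi)^2-1\big),\qquad\chi(\psi)=\frac{2\pi^2\sin^2(\psi/4)}{\psi^2}.
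$$
The quotients $G_m/\big(\psi^4(\pi^2-\psi^2)\big)$ are holomorphic. By the maximum principle, they converge uniformly on the disc to $G/\big(\psi^4(\pi^2-\psi^2)\big)$. This limit is strictly positive on $[-\pi,\pi]$, since $\chi$ is even, $\chi(\pi)=1$, and $\chi'<0$ on $(0,\pi]$. Hence $G_m\ge0$ on $[-\pi,\pi]$ for large $m$, and Lemma 6.1 applies. $\square$

**Theorem 6.6.** *Let $m\ge2$, and let $\theta_m$ be as in (1.2).*

(i) *We have $\frac1{m+1}\le\delta^*_{\rm Hil}(m)\le\theta_m\le\frac{\pi^2}{4m}$, and $\delta^*_{\rm Hil}(2)\ge1/\sqrt8$. In particular, $\delta^*_{\rm Hil}(m)>\delta^*_{\rm Had}(m)$.*

(ii) *For $m\ge m_0$, we have $\delta^*_{\rm Hil}(m)=\theta_m=\frac{\pi^2}{4m}+O(m^{-2})$. For such $m$, any $\delta<\theta_m$ and any $K$, every $\delta$-orbit of a $K$-regular family on a Hilbert space converges linearly to a point of $C$.*

(iii) *For $K\ge1$, the number $\delta^*_{\rm Hil}(m,K)$ lies between two absolute positive multiples of $\frac1m+\frac1K$.*

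*Proof.* Let $\beta$ attain the minimum in (1.2). In the Euclidean plane $\mathbb C$, take the family (2.4) with $Q_j=\mathbb Re^{ij\beta}$ and $o=0$. Then
$$
T(\pm1)=\pm\frac K{K+1}e^{im\beta}\cos^m\beta.
$$
So $x_n=(-1)^n$ is a $(\theta_m+\frac1{2K})$-orbit, and
$$
\delta^*_{\rm Hil}(m,K)\le\theta_m+\frac1{2K}.\tag{6.12}
$$
Testing (1.2) at $\pi/m$ gives $\theta_m\le\frac12(1-\cos^m\frac\pi m)\le\frac{\pi^2}{4m}$. The lower bounds in (i) follow from Lemmas 3.2, 6.3 and 6.4. The comparison with Hadamard spaces follows from Theorems 4.3 and 5.3.

For $m\ge m_0$, Lemmas 3.2 and 6.5, part (i) and (6.8) give
$$
D/2\le\delta^*_{\rm Hil}(m)\le\theta_m\le D/2.
$$
Together with (6.9), this proves (ii). Part (iii) follows from (i), (6.12) and Lemma 5.1. $\square$

For $m=2$, the curve $\beta\mapsto e^{im\beta}\cos^m\beta$ is the cardioid that describes compositions of two firmly nonexpansive maps in [16].

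## 7 Application to the Generalized Fermat–Torricelli Problem

The obstruction of Section 5 also occurs when all summands are distance functions. The next problem is the model of [11, Section 6] with unit weights and identity maps. Here the proximal parameter may vary from cycle to cycle.

**Theorem 7.1.** *Let $Y$ be the tripod of three rays, let $X=\mathbb R\times Y\times Y$, and let $o$ be its origin. For every $\delta>0$ there are flat planes $Q_1,Q_2,Q_3$ through $o$ such that the functions $f_\nu=d(\cdot,Q_\nu)$ have the following properties, for any proximal parameters $r_n\ge r>0$.*

(i) *There is $a>0$ with $f_1+f_2+f_3\ge a\,d(\cdot,o)$ on $X$.*

(ii) *The exact cyclic algorithm converges linearly to $o$ from every point of the ball $B(o,r)$.*

(iii) *Every neighbourhood of $o$ contains a nonconstant $\delta$-orbit of period two.*

*Proof.* Use the embeddings of Lemma 5.2 with $b=0$. Put $\vartheta=\min\{1/4,\delta/6\}$ and $Q_\nu=\Phi_\nu(\mathbb Re^{-i\vartheta}\times\mathbb R)$.

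The three lines $\ell_\nu$ have only the centre of $Y$ in common. A common point of the planes therefore has the form $\Phi_1(\xi,0)$ with $\xi\in\mathbb R\cap\mathbb Re^{-i\vartheta}=\{0\}$. The function $f_1+f_2+f_3$ is homogeneous of degree one under dilations about $o$, and the unit sphere is compact. This proves (i).

If $d(x,Q)\le r_n$, the resolvent of $d(\cdot,Q)$ with parameter $r_n$ sends $x$ to $P_Qx$. Each $P_{Q_\nu}$ preserves $B(o,r)$. On this ball, every cycle is therefore the map $T=P_{Q_3}P_{Q_2}P_{Q_1}$.

Let $h_1,h_2,h_3$ be the lengths of the three steps starting from $x\in B(o,r)$. By (i), $a\,d(x,o)\le3(h_1+h_2+h_3)$. By (2.3),
$$
d^2(Tx,o)\le d^2(x,o)-\sum_\nu h_\nu^2\le\Big(1-\frac{a^2}{27}\Big)d^2(x,o).
$$
This proves (ii).

Finally, put $x_\pm=\Phi_1(\Lambda e^{i\vartheta},\pm\Lambda\vartheta/2)$ with $\Lambda>0$ small. The computation in Lemma 5.2, with $l=1$, $\lambda=1$ and $b=0$, gives
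$$
d(Tx_\pm,x_\mp)=\Lambda(1-\cos^32\vartheta)\le6\Lambda\vartheta^2\le\delta\,d(x_+,x_-).
$$
Since $\Lambda$ can be arbitrarily small, (iii) follows. $\square$

## 8 Conclusions and Remarks

For regular families and a constant proximal parameter, the condition $\delta_n\to0$ of [11] can be weakened to $\limsup_n\delta_n<1/3$ for two functions in any Hadamard space. In Hilbert spaces it can be weakened to $\limsup_n\delta_n<1/(m+1)$ for $m$ functions. With three or more functions, no positive bound independent of the modulus works in all Hadamard spaces, or even in the fixed manifold $\mathbb R\times\mathbb H^2\times\mathbb H^2$. The same conclusions hold for the double sum algorithm of [11], with $m$ equal to the total number of summands.

We have not made $m_0$ explicit, and we do not know whether $\delta^*_{\rm Hil}(m)=\theta_m$ for every $m\ge2$. Our examples with $m\ge3$ use three-dimensional flats, so they leave open whether the modulus-free threshold is positive in real hyperbolic space.
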